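\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks,citecolor=cyan]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Ln}{\mathbf{L}_n}
\newcommand{\Pn}{\mathbf{P}_n}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Optimal Convergence Rates for Manifold Neural Networks of Polynomial Depth}
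\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manifold neural networks alternate spectral filters of the Laplace-Beltrami operator with pointwise nonlinearities. When a $d$-dimensional manifold is known only through $n$ random points, such networks are run on a graph. Chew, Needell, and Perlmutter bounded the resulting error by roughly $n^{-2/(d+6)}$ times a factor exponential in the depth $L$, and later work obtained bounds linear in $L$. We construct a graph Laplacian on the same $n$ points for which every network with non-amplifying Lipschitz layers converges at the rate $n^{-1/d+\eta}$, where $\eta>0$ is arbitrary. Nothing is assumed to be bandlimited, and the bound is uniform over all widths and over all depths up to any prescribed power of $n$. For rapidly decaying filters we obtain $\sqrt L\,n^{-1/2-1/d+\eta}$, which at fixed depth is faster than $n^{-1/2}$ in every dimension. Both exponents of $n$ are optimal. We also determine, up to a logarithm, the worst-case error on the Gaussian graph used by Chew, Needell, and Perlmutter.
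\end{abstract}

\section{Introduction}

Geometric deep learning \cite{bronstein} carries convolutional architectures over to graphs and manifolds. On a manifold, convolution can be defined through the spectrum of the Laplace-Beltrami operator, and this leads to the \emph{manifold neural networks} of \cite{wrrstab}. In applications the manifold is rarely available. One observes $n$ points of an unknown $d$-dimensional submanifold of $\R^D$, joins them into a graph as in manifold learning \cite{coifman}, and runs the network with a graph Laplacian. It is then important to know how many points a given network needs.

This procedure was shown to converge in \cite{wrrback}. Chew, Needell, and Perlmutter \cite{cnp} gave the rate $n^{-2/(d+6)}\sqrt{\log n}$, multiplied by about $F^{L+1}$ for $L$ layers of width $F$. They left the optimal rate open, and they asked whether the number of samples can be made at most linear in the depth and width. Johnson et al.\ \cite{mfcn,mfcnshort} then bounded the error of normalized networks by $L(\log n/n)^{1/(d+4)}$, which calls for about $L^{d+4}$ samples. Other classes of filters are treated in \cite{wrrgeo,wcr}. These network bounds add up the errors layer by layer, and they control high frequencies by restricting the signals or the filters. For linear problems, Cheng and Wu \cite{chengwu} recently obtained $n^{-2/(d+6)}$, up to logarithms, for the heat filter on bounded signals, and fixed eigenpairs are known to converge at essentially the rate $n^{-2/(d+4)}$ \cite{glv,divol26}.

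In this paper we find the optimal exponents and show that the error need not accumulate with depth. We keep the architecture and the $n$ vertices, and we change only the weights of the graph. For all non-amplifying Lipschitz layers and all inputs with a square-integrable gradient, the error is then of order
\[
n^{-1/d+\eta}+Ln^{-A},
\]
where $\eta>0$ may be taken as small, and $A$ as large, as we wish. Thus the number of samples need not depend on the width, and need only grow like an arbitrarily small power of the depth. This answers the question of \cite{cnp}. For rapidly decaying filters the first term may be replaced by $\sqrt L\,n^{-1/2-1/d+\eta}$.

The main step is to compare the graph signal at $x_i$ with the continuum signal at a random point drawn from the heat kernel centered at $x_i$. Up to very small errors, the resulting distance is increased neither by the filters nor by the nonlinearities. This adapts the doubling of variables used by Kuznetsov \cite{kuznetsov} for conservation laws, and the distance is related to the transport metrics of \cite{gts}. Our graph is assembled from known tools: local polynomial estimates of a manifold and its volume \cite{aamari,divol22}, Bakhvalov's control variates \cite{bakhvalov}, and Richardson extrapolation. Positive quadrature rules for eigenfunctions of a known manifold were studied in \cite{filbir}.

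\subsection{Notation}
Throughout, $\M\subset\R^D$ is a smooth, compact, connected submanifold without boundary, of known dimension $d$ and volume one. The points $x_1,\dots,x_n$ are independent and uniform on $\M$. The Laplace-Beltrami operator $\cL$ has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and orthonormal eigenfunctions $\phi_j$. Signals are vector valued, with one coordinate per channel. We write $|\cdot|$ for the Euclidean norm of a vector or the operator norm of a matrix, $\|f\|$ for the $L^2(\M)$ norm, and $\widehat f(j)=\int f\phi_j$, so that $\|\nabla f\|^2=\sum_j\lambda_j|\widehat f(j)|^2$.

We set $[\Pn f]_i=f(x_i)$, which is defined almost surely for each $f\in L^2$, and $\|\bz\|_n^2=\frac1n\sum_i|z_i|^2$. Given vertex weights $w_i>0$, we set $\|\bz\|_w^2=\sum_iw_i|z_i|^2$ and $\cQ g=\sum_iw_ig(x_i)$. For an event $\cE$ we write $\rms_\cE Y=(\E[Y^2\mathbf 1_\cE])^{1/2}$, and we omit $\cE$ when it is the whole space. Constants implied by $\lesssim$, $\asymp$, and $\mathcal O$ may depend on $\M$ and on the fixed parameters of the graph construction. They never depend on $n$, the input, or the network.

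\section{Manifold Neural Networks}

We collect the filters of one layer into a bounded function $H:[0,\infty)\to\R^{F'\times F}$, which acts on $F$-channel signals by
\[
H(\cL)f=\sum_{j}\phi_j\,H(\lambda_j)\widehat f(j).
\]
For a graph Laplacian $\Ln$, we define $H(\Ln)$ in the same way from the eigenpairs of $\Ln$. A network of depth $L$ and widths $F_0,\dots,F_L$ and its discretization are given by $f_0=f$, $\bx_0=\Pn f$, and
\[
f_\ell=\sigma_\ell\big(H_\ell(\cL)f_{\ell-1}\big),\quad
\bx_\ell=\sigma_\ell\big(H_\ell(\Ln)\bx_{\ell-1}\big),
\]
where $\sigma_\ell:\R\to\R$ acts entrywise. This is the architecture of \cite{wrrback,cnp}, except that we allow the nonlinearity to vary with the layer. We write
\[
\Err=\|\bx_L-\Pn f_L\|_n,\qquad R=\max_{0\le\ell\le L}\|f_\ell\|.
\]

\begin{definition}[Admissible networks]
Let $C\ge1$. A network is $C$-admissible if every $\sigma_\ell$ is $1$-Lipschitz and, for all $\ell$ and all $\lambda,\mu\geq0$,
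\[
|H_\ell(\lambda)|\le1,\qquad|H_\ell(\lambda)-H_\ell(\mu)|\le C|\lambda-\mu|.
\]
\end{definition}

\begin{definition}[Low-pass networks]
A network is $(\alpha,B)$-low-pass if $|H_\ell(\lambda)|\le B(1+\lambda)^{-\alpha/2}$ for all $\ell$ and $\lambda$.
\end{definition}

\begin{definition}[Bandlimited signals]
We call $f$ $\kappa$-bandlimited if each channel lies in the span of $\phi_1,\dots,\phi_\kappa$.
\end{definition}

For an admissible network with $\sigma_\ell(0)=0$ we have $R=\|f\|$.

\begin{remark}
Suppose only that the filters $H_\ell/\beta_\ell$ satisfy our hypotheses, for some $\beta_\ell\ge1$. Dividing $f_\ell$ and $\bx_\ell$ by $\beta_1\cdots\beta_\ell$ and rescaling $\sigma_\ell$ gives an admissible network. Our upper bounds therefore hold with the extra factor $\prod_\ell\beta_\ell$, which for ReLU networks merely reflects the scale of the output. In \cite{cnp} each \emph{entry} of $H_\ell$ is bounded by one and $C$-Lipschitz. There we may take $\beta_\ell=\sqrt{F_{\ell-1}F_\ell}$, and the factor is at most $\prod_{j=0}^LF_j$.
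\end{remark}

Let $G_s(x,y)=(4\pi s)^{-d/2}e^{-|x-y|^2/4s}$. Vertex weights $w_i>0$ and a bandwidth $s$ define the graph Laplacian
\begin{equation}\label{eq:gauss}
[\mathbf L^w_s\bz]_i=\frac1s\sum_{j=1}^nw_jG_s(x_i,x_j)(z_i-z_j),
\end{equation}
which is self-adjoint for the inner product $\langle\cdot,\cdot\rangle_w$. By the \emph{Gaussian graph} we mean the choice $\Ln=\mathbf L^w_t$ with $w_i=1/n$ and $t\asymp n^{-2/(d+6)}$. This is the graph of \cite{cnp}, scaled by the constant that makes its limit equal to $\cL$. Keeping only the leading term, their result reads as follows.

\begin{theorem}[As stated in \cite{cnp}, informal]\label{thm:cnp}
On the Gaussian graph, let $f$ be $\kappa$-bandlimited, and let the entries of the filters be bounded by one and $C$-Lipschitz. With probability $1-\mathcal O(n^{-9})$, the error is at most a constant depending on $\kappa$ and $\M$ times
\[
CR\,\frac{\sqrt{\log n}}{n^{2/(d+6)}}\sum_{m=1}^L\prod_{j=L-m}^LF_j .
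\]
\end{theorem}

\begin{remark}\label{rem:hidden}
The proof in \cite{cnp} truncates the expansion of every hidden feature after $\kappa$ terms. It therefore needs all of $f_0,\dots,f_{L-1}$ to be bandlimited, a property that nonlinearities usually destroy. Section~\ref{sec:examples} shows that the stated rate can fail when only the input is bandlimited.
\end{remark}

\section{Optimal Convergence Rates for Manifold Neural Networks}

Our graph depends on a number $0<\eta<1/d$ and an integer $k\geq1$. Put $\nu=\eta/3$ and introduce three length scales,
\[
r=n^{-1/d+\nu},\quad\sqrt t=rn^{\nu},\quad\varepsilon_n=rn^{2\nu}=n^{-1/d+\eta}.
\]
Split the sample by index into two halves $S$ and $S'$, whose sizes differ by at most one. For $c\in S$, let $S_c=\{x\in S:|x-c|\le r\}$. Let the columns of $U_c$ be $d$ leading orthonormal eigenvectors of $\sum_{x\in S_c}(x-c)(x-c)^\top$, and put $y_c(x)=U_c^\top(x-c)$. Let $\pi_c[g]$ be the polynomial of degree at most $k$ on $\R^d$ fitted by least squares to the data $(y_c(x),g(x))$, $x\in S_c$. Applied to $g(x)=x$, this gives a local parametrization $q_c:\R^d\to\R^D$ with Jacobian $Jq_c=\det(\nabla q_c^\top\nabla q_c)^{1/2}$. Define
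\begin{gather*}
\chi_c(x)=\Big(1-\frac{|x-c|}r\Big)_+,\quad
\psi_c=\frac{\chi_c}{\max\{\frac12,\sum_{c'\in S}\chi_{c'}\}},\\
\cA_Sg=\sum_{c\in S}\psi_c\cdot(\pi_c[g]\circ y_c),\\
\mathcal I_Sg=\sum_{c\in S}\int_{|y|\le r}\psi_c(q_c(y))\,\pi_c[g](y)\,Jq_c(y)\,dy .
\end{gather*}
Here $\cA_Sg$ approximates $g$, and $\mathcal I_Sg$ estimates $\int\cA_Sg$. The other half of the sample estimates the integral of the residual:
\begin{equation}\label{eq:QS}
\cQ_Sg=\mathcal I_Sg+\frac1{|S'|}\sum_{x\in S'}(g-\cA_Sg)(x).
\end{equation}
Exchanging the halves gives $\cQ_{S'}$. The rule $\cQ=\frac12(\cQ_S+\cQ_{S'})$ is linear in the values $g(x_i)$, and its coefficients are our weights $w_i$. Finally, we set
\begin{equation}\label{eq:new}
\Ln=\sum_{m=1}^k(-1)^{m+1}\binom km\mathbf L^w_{mt}.
\end{equation}
This is the Laplacian of a graph on $x_1,\dots,x_n$ with signed edge weights. It is computed from the points alone, and the same matrix serves for every network. We can now state our main result. All proofs are in the appendices.

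\begin{theorem}\label{thm:main}
Fix $0<\eta<1/d$ and $A>0$, and construct $\Ln$ by \eqref{eq:new} with $k=k(d,\eta,A)$ sufficiently large. There is an event $\cE$ of probability $1-\mathcal O(n^{-9})$, determined by the sample, on which $\frac1{2n}\le w_i\le\frac2n$ and $\Ln$ is positive semidefinite, and for which the following holds. Consider any $C$-admissible network and any $f\in W^{1,2}(\M)$, and put $\Delta_n=CLRn^{-A}$.
\begin{enumerate}
\item[(a)] We have
\[
\rms_\cE\Err\lesssim\varepsilon_n\|\nabla f\|+\Delta_n.
\]
\item[(b)] If the network is $(\alpha,B)$-low-pass with $0<\alpha\le d/2$, then
\[
\rms_\cE\Err\lesssim B\sqrt L\,\varepsilon_n^{1+\alpha}\|\nabla f\|+\Delta_n.
\]
\item[(c)] If $f_0,\dots,f_{L-1}$ are $\kappa$-bandlimited and $\lambda_\kappa\le\varepsilon_n^{-2}$, then $\Err\lesssim\Delta_n$ on $\cE$.
\item[(d)] On $\cE$, simultaneously for all admissible networks and all Lipschitz inputs,
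\begin{gather*}
\|\bx_L-\Pn e^{-\varepsilon_n^2\cL}f_L\|_n\lesssim\varepsilon_n\Lip(f)+\Delta_n,\\
\Err\lesssim\varepsilon_n\big(\Lip(f)+\Lip(f_L)\big)+\Delta_n.
\end{gather*}
\end{enumerate}
\end{theorem}

The exponents in (a) and (b) cannot be improved.

\begin{theorem}\label{thm:lower}
Let $n$ be large, and let $\cE$ be any event of probability at least $1/2$ determined by the sample points.
\begin{enumerate}
\item[(a)] For $0\le\alpha\le d/2$, there is a $1$-admissible, $(\alpha,1)$-low-pass network with one layer and one channel with the following property. For every estimator $\mathbf y$ based on $\M$ and the data $(x_i,f(x_i))_{i\leq n}$, some $f$ with $\|f\|_{C^1}\le1$ satisfies
\[
\rms_\cE\|\mathbf y-\Pn f_1\|_n\gtrsim n^{-(1+\alpha)/d}.
\]
For the filter $e^{-\lambda}$ the same holds with $n^{-1/2-1/d}$ on the right.
\item[(b)] There is a bandlimited input, depending only on $\M$, with the following property. For every measurable rule that assigns to the sample a real diagonalizable $n\times n$ matrix $\Ln$ with nonnegative spectrum, some $1$-admissible two-layer network with $R\lesssim1$ has $\rms_\cE\Err\gtrsim n^{-1/d}$.
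\end{enumerate}
\end{theorem}

Our method also applies to the unmodified graph of \cite{cnp}. The next bound is sharp in $n$ and $L$ up to the logarithm, as we show in Section~\ref{sec:examples}.

\begin{theorem}\label{thm:gauss}
On the Gaussian graph, for $n\geq3$, every $C$-admissible network with $CLt\log n\le1$ and every $f\in W^{1,2}(\M)$ satisfy
\[
\rms\Err\lesssim(CLt\log n)^{1/4}\big(\|\nabla f\|+R\big).
\]
\end{theorem}

We add several comments on these results.
\begin{itemize}
\item For $L\le n^{A-1/d}$, the bound in Theorem~\ref{thm:main}(a) is $\mathcal O(\varepsilon_n(\|\nabla f\|+CR))$, whatever the depth and widths. If $\|\nabla f\|+R\le1$, then accuracy $\epsilon$ is reached with $\mathcal O(\epsilon^{-d/(1-d\eta)}+(CL/\epsilon)^{1/A})$ samples. The layers need not be strict contractions.
\item Heat filters, their differences, and compactly supported filters are low-pass with $\alpha=d/2$. For them, part (b) gives any exponent below $\frac12+\frac1d$, compared with $\frac2{d+6}$ in \cite{cnp} and $\frac1{d+4}$ in \cite{mfcnshort}. The saturation at $\alpha=d/2$ parallels Heinrich's results on randomized solvers for linear elliptic equations \cite{heinrich}. There is no conflict with the minimax bound of \cite{glv}, which concerns the $W^{1,2}$ error for an operator that depends on an unknown density.
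\item Under the hypothesis of Remark~\ref{rem:hidden}, part (c) replaces the rate of Theorem~\ref{thm:cnp} by $n^{-A}$, with the same probability. This covers every one-layer network with a bandlimited input.
\item For $d\ge7$, the exponent in part (a) is smaller than the one stated in Theorem~\ref{thm:cnp}. By Theorem~\ref{thm:lower}(b), no choice of graph attains the latter on all admissible networks.
\item Parts (a) and (b) are mean-square bounds. At the cost of a factor $p^{-1/2}$ they hold with probability $1-p-\mathcal O(n^{-9})$. Part (d) holds on a single event, so it also covers filters that were trained on the sample.
\item Parts (a), (c), and (d) extend to any continuous positive sampling density. See Remark~\ref{rem:density}.
\end{itemize}

\section{Explicit Examples}\label{sec:examples}

The error on the Gaussian graph can be computed by hand when $\M\subset\R^{2d}$ is a product of $d$ round circles of length one. Let $\theta\in\R/\mathbb Z$ be the coordinate on the first circle.

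\begin{proposition}\label{prop:torus}
Consider the Gaussian graph on this torus.
\begin{enumerate}
\item[(a)] Let $L=2$, $f=\cos2\pi\theta$, $\sigma_1=\sigma_2=|\cdot|$, $H_1=1$, and $H_2(\lambda)=\cos(\lambda/2\pi)$. With probability tending to one,
\[
\Err\gtrsim t^{3/8}\asymp n^{-3/(4d+24)}.
\]
\item[(b)] Whenever $Lt$ is sufficiently small, there are a $1$-admissible network of depth $L$ and an input with $\|\nabla f\|+R\lesssim1$ for which $\rms\Err\gtrsim(Lt)^{1/4}$.
\end{enumerate}
\end{proposition}

Both examples use the fact that the Gaussian kernel shifts an eigenvalue $\lambda$ by about $t\lambda^2/2$. A Lipschitz filter detects this shift once $\lambda$ reaches $t^{-1/2}$, and the absolute value moves enough of the signal to such frequencies. The network in (a) does not depend on $n$ and satisfies the stated hypotheses of Theorem~\ref{thm:cnp}. On the graph \eqref{eq:new} its error is $\mathcal O(n^{-1/d+\eta})$, which for small $\eta$ is smaller than $n^{-3/(4d+24)}$ in every dimension.

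\section{Conclusions and Future Work}

With suitable weights, a graph on $n$ random points reproduces manifold neural networks with the optimal exponents, and for general Lipschitz filters it does so uniformly up to any prescribed polynomial depth. Several questions remain. We have not shown that the factor $\sqrt L$ in Theorem~\ref{thm:main}(b) is necessary, and our upper and lower bounds differ by an arbitrarily small power of $n$. The constants grow with $k$, and we have not tested the construction numerically. Finally, the local fits rely on a smooth manifold and noiseless points. It would be useful to know how much depth a noisy sample can support.

\appendices

\section{A Comparison Lemma}

We extend all filters evenly to $\R$, so that $H(\Ln)$ is defined even before $\Ln$ is known to be positive semidefinite. Write $g_\ell=H_\ell(\cL)f_{\ell-1}$. For an admissible network, the chain rule for Lipschitz functions and Parseval's identity give
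\begin{equation}\label{eq:energy}
\|\nabla f_\ell\|\le\|\nabla g_\ell\|\le\|\nabla f_{\ell-1}\|.
\end{equation}
Let $p_s(x,y)>0$ be the heat kernel of $\M$. For $\tau>0$, put $T=e^{-\tau\cL}$ and $V_g=T|g|^2-|Tg|^2\ge0$. Then
\begin{equation}\label{eq:V}
\int V_g=\sum_j(1-e^{-2\tau\lambda_j})|\widehat g(j)|^2\le2\tau\|\nabla g\|^2.
\end{equation}
The next lemma bounds the error of a network by defects that involve only smoothed features.

\begin{lemma}\label{lem:compare}
Let $w_i>0$, let $\Ln$ be self-adjoint for $\langle\cdot,\cdot\rangle_w$, and let the network be admissible. Put
\begin{align*}
X_\ell&=\|H_\ell(\Ln)\Pn Tf_{\ell-1}-\Pn Tg_\ell\|_w,\\
Y_\ell&=\big|(\cQ-\textstyle\int)(V_{g_\ell}-V_{f_\ell})\big|.
\end{align*}
Then
\begin{multline*}
\|\bx_L-\Pn Tf_L\|_w\le\|\Pn(f-Tf)\|_w+\sqrt{2\tau}\|\nabla f\|\\
+\sum_{\ell=1}^LX_\ell+\Big(\sum_{\ell=1}^LY_\ell\Big)^{1/2}.
\end{multline*}
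\end{lemma}

\begin{proof}
Define
\[
\cD(\bz,g)^2=\|\bz-\Pn Tg\|_w^2+\int V_g,\qquad\cD_\ell=\cD(\bx_\ell,f_\ell).
\]
The map $H_\ell(\Ln)$ has norm at most one, and $\int V_{g_\ell}\le\int V_{f_{\ell-1}}$ by the identity in \eqref{eq:V}. Hence
\[
\cD(H_\ell(\Ln)\bx_{\ell-1},g_\ell)\le\cD_{\ell-1}+X_\ell.
\]
Since $p_\tau(x_i,\cdot)$ is a probability density, expanding the square gives
\begin{multline*}
\sum_iw_i\int p_\tau(x_i,y)|z_i-g(y)|^2dy\\
=\cD(\bz,g)^2+(\cQ-\textstyle\int)V_g.
\end{multline*}
The left side does not increase when $\sigma_\ell$ is applied to both $\bz$ and $g$. Therefore
\[
\cD_\ell^2\le(\cD_{\ell-1}+X_\ell)^2+Y_\ell.
\]
Using $\sqrt{(a+b)^2+Y}\le a+\sqrt{b^2+Y}$ for $a,b,Y\ge0$, we obtain by induction $\cD_L\le\sum_\ell X_\ell+(\cD_0^2+\sum_\ell Y_\ell)^{1/2}$. It remains to bound $\cD_0$ by \eqref{eq:V}.
\end{proof}

For fixed $g$ we have $\rms\|\Pn g\|_n=\|g\|$ and $\|g-Tg\|\le\sqrt\tau\|\nabla g\|$. We apply these facts to $f-Tf$ and $f_L-Tf_L$, and use \eqref{eq:energy}. If $w_i\asymp1/n$ on $\cE$, the lemma yields
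\begin{multline}\label{eq:master}
\rms_\cE\Err\lesssim\sqrt\tau\|\nabla f\|+\sum_\ell\rms_\cE X_\ell\\
+\Big(\sum_\ell\E[Y_\ell\mathbf 1_\cE]\Big)^{1/2}.
\end{multline}

\section{Kernel Estimates}

Let $\rho=\rho(x,y)$ be the geodesic distance and let $0<s\le1$. We use the following consequence of the heat kernel parametrix \cite[Ch.~3]{rosenberg}. Uniformly on a fixed neighborhood of the diagonal,
\[
p_s=(4\pi s)^{-d/2}e^{-\rho^2/4s}\big(1+\mathcal O(\rho^2+s)\big)+\mathcal O(s^2),
\]
and $p_s=\mathcal O(s^2)$ elsewhere. Since $0\le\rho^2-|x-y|^2\lesssim|x-y|^4$, it follows (compare \cite{chengwu}) that
\begin{equation}\label{eq:heatgauss}
|p_s-G_s|\lesssim sG_{2s}+s^2.
\end{equation}
For $\Lambda\ge1$ and each fixed $m$, we also have
\begin{equation}\label{eq:basic}
\begin{gathered}
\sum_{\lambda_j\le\Lambda}\phi_j(x)^2\lesssim\Lambda^{d/2},\quad
\|\phi_j\|_{C^m}\lesssim(1+\lambda_j)^{\frac{m+d}2},\\
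\|p_s(x,\cdot)\|_{C^m}\lesssim s^{-\frac{m+3d}2},\quad
\|G_s(x,\cdot)\|_{C^m}\lesssim s^{-\frac{m+d}2}.
\end{gathered}
\end{equation}
Indeed, the first sum is at most $e\,p_{1/\Lambda}(x,x)$, and the second bound is the Sobolev embedding. The third follows from these two and the eigenfunction expansion of $p_s$, and the fourth by differentiation.

Let $\cL_su(x)=s^{-1}\int G_s(x,y)(u(x)-u(y))\,dy$. We need the standard expansion of this operator (see \cite{coifman} for the leading term) to all orders.

\begin{lemma}\label{lem:expand}
There are differential operators $\mathcal B_j$ such that, for fixed $k\ge1$, $q\in\{2,\infty\}$, and smooth $u$,
\[
\Big\|\cL_su-\cL u-\sum_{j=1}^{k-1}s^j\mathcal B_ju\Big\|_{L^q}\lesssim s^k\|u\|_{W^{2k+2,q}}.
\]
\end{lemma}

\begin{proof}
In normal coordinates at $x$, insert a smooth radial cutoff $\chi$ that has small fixed support and equals one near the origin. The discarded part is $\mathcal O(s^k\|u\|_{L^q})$ in $L^q$. With $h=\sqrt s$ and $y=\exp_x(hv)$, the rest of $s\cL_su(x)$ equals
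\[
\Phi_x(h)=\int\frac{e^{-\Theta/4}}{(4\pi)^{d/2}}\big(u(x)-u(\exp_xhv)\big)(\chi J_x)(hv)\,dv.
\]
Here $J_x$ is the volume density and, viewing $\exp_x$ as a map into $\R^D$,
\[
\Theta=\frac{|\exp_x(hv)-x|^2}{h^2}=\Big|\int_0^1(d\exp_x)_{ahv}\,v\,da\Big|^2.
\]
On the support of the integrand, $\Theta$ is smooth in $h\in[-1,1]$, is at least $|v|^2/2$, and has $h$-derivatives that grow polynomially in $v$. So $\Phi_x$ is smooth, and with $m=2k+2$,
\[
|\Phi_x^{(m)}(h)|\lesssim|h|^{-d}\int e^{-\rho(x,y)^2/16h^2}\sum_{j\le m}|\nabla^ju(y)|\,dy
\]
for $h\ne0$. By Schur's test the right side is $\mathcal O(\|u\|_{W^{m,q}})$ in $L^q$, uniformly in $h$. The substitution $v\mapsto-v$ shows that $\Phi_x$ is even. Since $\Theta=|v|^2+\mathcal O(h^2|v|^4)$ and $J_x(hv)=1+\mathcal O(h^2|v|^2)$, its Taylor series begins with $h^2\cL u(x)$. Taylor's formula with integral remainder completes the proof.
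\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Put $\tau=\varepsilon_n^2$ and $N=nr^d=n^{d\nu}$. We may assume that $n$ is large. Note that
\[
r\le n^{-\nu},\qquad r/\sqrt t=\sqrt{t/\tau}=n^{-\nu},\qquad t^{-d/2}\le n.
\]
We call a quantity \emph{negligible} if it is $\mathcal O(n^{K-k\nu})$ for an exponent $K$ that depends only on $d$. The letter $\delta$ denotes a deterministic negligible bound. Both $K$ and $\delta$ may change from line to line. Only finitely many values of $K$ occur, so we can fix $k=k(d,\eta,A)$ for which every $\delta$ below is at most $n^{-2A-4}$. In particular, $\delta\le\min\{t,\tau^{d/2}\}$.

\subsection{The weights}

\begin{lemma}\label{lem:quad}
There is an event $\cE$ of probability $1-\mathcal O(n^{-9})$ on which $\frac1{2n}\le w_i\le\frac2n$ for all $i$, and on which
\begin{equation}\label{eq:Q2}
|\cQ g-\textstyle\int g|\lesssim n^2r^k\|g\|_{C^k}\quad\text{for all }g\in C^k.
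\end{equation}
Moreover, each fixed $g\in L^2$ satisfies
\begin{equation}\label{eq:Q3}
\rms_\cE|\cQ g-\textstyle\int g|\lesssim n^{-1/2}\|g\|.
\end{equation}
\end{lemma}

\begin{proof}
Call $S$ \emph{regular} if every Euclidean ball with center on $\M$ and radius $s\in[r/\log n,1]$ contains $\asymp ns^d$ points of $S$, with suitable constants depending on $\M$. Chernoff's inequality and a union bound over a net of centers and dyadic radii show that both halves are regular with probability $1-\mathcal O(n^{-9})$. Fix a regular $S$. Every point of $\M$ is within $r/2$ of $S$, so $\sum_c\psi_c=1$ on $\M$.

\emph{Charts.} For $x\in S_c$, the component of $x-c$ normal to $T_c\M$ is $\mathcal O(r^2)$. For each unit vector $v\in T_c\M$, regularity provides $\gtrsim N$ points of $S_c$ with $v\cdot(x-c)\ge r/4$. Thus $(Nr^2)^{-1}\sum_{x\in S_c}(x-c)(x-c)^\top$ is within $\mathcal O(r)$ of a symmetric matrix with range $T_c\M$ and nonzero eigenvalues $\asymp1$. The range of $U_c$ therefore makes an angle $\mathcal O(r)$ with $T_c\M$. Hence $y_c$ is a chart on a neighborhood of $c$ of fixed size. Its inverse $\gamma_c$ is $2$-Lipschitz and has uniformly bounded derivatives of each order.

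\emph{Local fits.} Let $P$ be a polynomial of degree at most $k$ with $\sup_{|y|\le r}|P|=1$. By scaling and equivalence of norms, $|P|\gtrsim1$ on some ball of radius $\asymp r$ inside $\{|y|\le r/2\}$. This ball contains $\gtrsim N$ points of $y_c(S_c)$. So the Gram matrix of the monomials in $y/r$ has eigenvalues $\asymp N$, and
\[
\pi_c[g]=\sum_{x\in S_c}g(x)\omega_{c,x},\qquad|\omega_{c,x}|+r|\nabla\omega_{c,x}|\lesssim\frac1N
\]
on $\{|y|\le r\}$. The fit reproduces polynomials in $y_c$ of degree at most $k$, so Taylor's theorem gives
\begin{equation}\label{eq:fit}
\begin{gathered}
\|g-\cA_Sg\|_\infty\lesssim r^k\|g\|_{C^k},\\
\|q_c-\gamma_c\|_{C^1(|y|\le r)}\lesssim r^k.
\end{gathered}
\end{equation}
We can also write $\cA_Sg=\sum_{x\in S}g(x)a_x$, where $a_x$ is supported within distance $2r$ of $x$ and
\begin{equation}\label{eq:ax}
|a_x|\lesssim\frac1N,\qquad\int|a_x|\lesssim\frac1n,\qquad\sum_{x\in S}|a_x|\lesssim1.
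\end{equation}
Replacing $q_c$ by $\gamma_c$ in $\mathcal I_Sg$ produces exactly $\int\cA_Sg$. Since $\Lip(\psi_c)\lesssim n/r$, we get from \eqref{eq:fit}
\begin{equation}\label{eq:geom}
|\mathcal I_Sg-\textstyle\int\cA_Sg|\lesssim n^2r^k\max_S|g|.
\end{equation}

\emph{The rule.} Writing $\avg$ for the average over $S'$, we have
\begin{multline}\label{eq:split}
\cQ_Sg-{\textstyle\int}g=(\mathcal I_Sg-{\textstyle\int}\cA_Sg)\\
+(\avg-{\textstyle\int})(g-\cA_Sg).
\end{multline}
With \eqref{eq:fit} and \eqref{eq:geom}, this proves \eqref{eq:Q2} for $\cQ_S$. Given $S$, the last term of \eqref{eq:split} is a centered average of independent variables. Its second moment is $\lesssim n^{-1}(\|g\|^2+\|\cA_Sg\|^2)$, and \eqref{eq:ax} and Cauchy-Schwarz give $\|\cA_Sg\|^2\lesssim n^{-1}\sum_S|g|^2$. The square of the first term is at most $\delta\sum_S|g|^2$. Integrating over regular $S$ proves \eqref{eq:Q3} for $\cQ_S$, on any event on which $S$ is regular.

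In $\cQ_S$, a point of $S'$ has weight $1/|S'|=(2+o(1))/n$, and a point $x\in S$ has weight $(\int-\avg)a_x+\mathcal O(\delta)$. By \eqref{eq:ax}, $\int a_x^2\lesssim1/(nN)$. Bernstein's inequality then shows that $|(\int-\avg)a_x|\le\frac1{2n}$ except with conditional probability $2e^{-c_0N}$, for some constant $c_0>0$. Let $\cE$ be the event that both halves are regular and that these inequalities hold for all points of both halves. Averaging $\cQ_S$ and $\cQ_{S'}$ gives all three claims.
\end{proof}

We work on $\cE$ from now on. By \eqref{eq:Q2},
\begin{equation}\label{eq:smooth}
\|g\|_{C^k}\lesssim n^Kt^{-k/2}\quad\Longrightarrow\quad|\cQ g-\textstyle\int g|\le\delta.
\end{equation}

\subsection{Consistency}

\begin{lemma}\label{lem:consist}
For every $j$,
\begin{equation}\label{eq:quasi}
\|(\Ln-\lambda_j)\Pn\phi_j\|_w\le\delta(1+\tau\lambda_j)^{k+d+1}.
\end{equation}
For every bounded $C$-Lipschitz filter $H$ and every $g\in L^2$,
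\begin{equation}\label{eq:intertwine}
\|H(\Ln)\Pn Tg-\Pn H(\cL)Tg\|_w\le C\delta\|g\|.
\end{equation}
\end{lemma}

\begin{proof}
Put $M_j=(1+\tau\lambda_j)^{k+d+1}$, and note that $1+\lambda_j\le\tau^{-1}(1+\tau\lambda_j)$ and $t\le\tau$. For $t\le s\le kt$, the $i$th entry of $\mathbf L^w_s\Pn\phi_j$ is $\cQ$ applied to the function
\[
s^{-1}G_s(x_i,\cdot)\,(\phi_j(x_i)-\phi_j).
\]
By \eqref{eq:basic} and the Leibniz rule, its $C^k$ norm is $\lesssim n^Kt^{-k/2}M_j$. By \eqref{eq:smooth}, the entry is within $\delta M_j$ of $\cL_s\phi_j(x_i)$.

The sum $\sum_{m=1}^k(-1)^{m+1}\binom kmm^a$ equals one for $a=0$ and vanishes for $1\le a<k$. So the terms $\mathcal B_a$ of Lemma~\ref{lem:expand} cancel in the combination \eqref{eq:new}, leaving $\cL\phi_j(x_i)$ and a remainder of order
\[
t^k\|\phi_j\|_{C^{2k+2}}\lesssim(t/\tau)^k\tau^{-1-d/2}M_j\le\delta M_j.
\]
This proves \eqref{eq:quasi}.

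For any vector $v$, expansion in an orthonormal eigenbasis of $\Ln$ gives
\begin{multline}\label{eq:onemode}
\|H(\Ln)\Pn(\phi_jv)-\Pn(\phi_jH(\lambda_j)v)\|_w\\
\le C|v|\,\|(\Ln-\lambda_j)\Pn\phi_j\|_w.
\end{multline}
The left side of \eqref{eq:intertwine} is therefore at most $C\delta\sum_jM_je^{-\tau\lambda_j}|\widehat g(j)|$. We conclude by Cauchy-Schwarz, since $\sum_jM_j^2e^{-2\tau\lambda_j}\lesssim\tau^{-d/2}\le n$ by \eqref{eq:basic}.
\end{proof}

\subsection{Parts (a), (c), and (d)}

By \eqref{eq:basic}, $\|Tu\|_{C^m}\lesssim\tau^{-(m+3d)/2}\|u\|_{L^1}$ for scalar $u$. Applying this to each channel and summing, we find $\|V_g\|_{C^k}\lesssim\tau^{-k/2-3d}\|g\|^2$. Hence \eqref{eq:intertwine} and \eqref{eq:smooth} give, for all admissible networks at once,
\[
X_\ell\le C\delta R,\qquad Y_\ell\le\delta R^2.
\]
Thus $\sum_\ell X_\ell+(\sum_\ell Y_\ell)^{1/2}\lesssim\Delta_n$, and (a) follows from \eqref{eq:master}.

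By \eqref{eq:heatgauss}, $\int p_\tau(x,y)\rho(x,y)\,dy\lesssim\sqrt\tau$, so $|g-Tg|\lesssim\sqrt\tau\Lip(g)$ pointwise. Also $\|\nabla f\|\le\sqrt d\Lip(f)$. Both bounds in (d) now follow from Lemma~\ref{lem:compare}.

Let $\Pi$ be the projection onto the span of the $\phi_j$ with $\lambda_j\le1/\tau$, and put $u_\ell=f_{\ell-1}-\Pi f_{\ell-1}$. We can write $\Pi f_{\ell-1}=Tg$ with $\|g\|\le eR$, so \eqref{eq:intertwine} applies to this part of the feature. Since the discrete layers are non-expansive, the triangle inequality gives
\begin{equation}\label{eq:telescope}
\Err\lesssim\Delta_n+\sum_{\ell=1}^L\|H_\ell(\Ln)\Pn u_\ell-\Pn H_\ell(\cL)u_\ell\|_w.
\end{equation}
Under the hypothesis of (c) every $u_\ell$ vanishes, which proves (c).

\subsection{Positivity}

Because the edge weights are signed, we must rule out spurious small or negative eigenvalues.

\begin{lemma}\label{lem:stable}
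We have $\Ln\ge0$. For $0<\alpha\le d/2$ and all $\bz$,
\begin{multline*}
\|(I+\Ln)^{-\alpha/2}\bz\|_w^2\\
\lesssim\sum_{\lambda_j\le1/\tau}\frac{|\langle\bz,\Pn\phi_j\rangle_w|^2}{(1+\lambda_j)^{\alpha}}+\tau^\alpha\|\bz\|_w^2.
\end{multline*}
\end{lemma}

\begin{proof}
For $t/2\le s\le kt$, let $\bT_s$ be the matrix with entries $p_s(x_i,x_j)w_j$. It is self-adjoint, and
\begin{equation}\label{eq:Tform}
\langle\bz,\bT_s\bz\rangle_w=\sum_je^{-s\lambda_j}|\langle\bz,\Pn\phi_j\rangle_w|^2.
\end{equation}
The norm of a self-adjoint matrix is at most its largest absolute row sum. Applying \eqref{eq:smooth} to $p_s(x_i,\cdot)$ therefore gives $0\le\bT_s\le1+t$. Applying it to $p_s(x_i,\cdot)p_t(\cdot,x_j)$ and using the semigroup property shows that $\bT_{mt}-\bT_t^m$ is negligible for $m\le k$. Applying it to $G_{2s}(x_i,\cdot)$ and using \eqref{eq:heatgauss} gives $\sum_jw_j|p_s-G_s|(x_i,x_j)\lesssim t$. Hence $s\mathbf L^w_s=I-\bT_s+\mathcal O(t)$ in operator norm.

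We now use the polynomial identity
\[
\sum_{m=1}^k\frac{(-1)^{m+1}}m\binom km(1-z^m)=\sum_{m=1}^k\frac{(1-z)^m}m,
\]
whose two sides vanish at $z=1$ and have the same derivative. Since $-t\le I-\bT_t\le1$, it yields
\[
t\Ln=\sum_{m=1}^k\frac{(I-\bT_t)^m}m+\mathcal O(t)\ge I-\bT_t-\mathcal O(t).
\]
Let $W$ be the span of the vectors $\Pn\phi_j$ with $\lambda_j\le1/\tau$. For a unit vector $\bz\perp W$, \eqref{eq:Tform} gives
\[
\langle\bz,\bT_t\bz\rangle_w\le e^{-t/2\tau}\langle\bz,\bT_{t/2}\bz\rangle_w\le e^{-t/2\tau}(1+t).
\]
As $\tau\to0$ and $t/\tau\to0$, we conclude that $\langle\bz,\Ln\bz\rangle_w\ge1/(4\tau)$.

There are $\mathcal O(n)$ indices with $\lambda_j\le1/\tau$. By \eqref{eq:smooth} applied to $\phi_i\phi_j$, the Gram matrix of the corresponding vectors $\Pn\phi_j$ differs negligibly from the identity. So $W$ has an orthonormal basis $(\bv_j)$ with $\|\bv_j-\Pn\phi_j\|_w\le\delta$. Define $\widetilde{\mathbf L}$ by $\widetilde{\mathbf L}\bv_j=\lambda_j\bv_j$ on $W$, and as the compression of $\Ln$ on $W^\perp$. By \eqref{eq:quasi}, the bound $\|\Ln\|\lesssim1/t$, and self-adjointness, $\|\Ln-\widetilde{\mathbf L}\|\le\delta$.

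By Weyl's inequality, $\Ln$ has at most one eigenvalue below $\lambda_2/2$. It annihilates constants, so that eigenvalue is zero and $\Ln\ge0$. The claimed estimate holds for $\widetilde{\mathbf L}$ by its block structure. To transfer it, we use
\[
(1+\lambda)^{-a}=\frac1{\Gamma(a)}\int_0^\infty s^{a-1}e^{-s}e^{-s\lambda}ds
\]
and Duhamel's bound $\|e^{-s\Ln}-e^{-s\widetilde{\mathbf L}}\|\le s\delta$. These show that $(I+\Ln)^{-\alpha/2}$ and $(I+\widetilde{\mathbf L})^{-\alpha/2}$ differ by at most $\alpha\delta/2\lesssim\tau^{\alpha/2}$.
\end{proof}

\subsection{Part (b)}

If $B\tau^{\alpha/2}>1/2$, then (b) follows from (a). We therefore assume that $B\tau^{\alpha/2}\le1/2$.

Let $u=u_\ell$, which is deterministic. For $\lambda_j\le1/\tau$ we have $\int u\phi_j=0$, so \eqref{eq:Q3} gives
\[
\E\big[|\langle\Pn u,\Pn\phi_j\rangle_w|^2\mathbf 1_\cE\big]\lesssim\frac1n\int|u|^2\phi_j^2.
\]
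Summing the first bound of \eqref{eq:basic} over dyadic blocks and using $\alpha\le d/2$, we find
\[
\sum_{\lambda_j\le1/\tau}\frac{\phi_j(x)^2}{(1+\lambda_j)^{\alpha}}\lesssim\tau^{\alpha-d/2}\log n\lesssim n\tau^\alpha.
\]
Lemma~\ref{lem:stable} and the low-pass condition now give $\rms_\cE\|H_\ell(\Ln)\Pn u\|_w\lesssim B\tau^{\alpha/2}\|u\|$. Also $\|H_\ell(\cL)u\|\le B\tau^{\alpha/2}\|u\|$. By \eqref{eq:telescope},
\begin{equation}\label{eq:almostb}
\rms_\cE\Err\lesssim\Delta_n+B\tau^{\alpha/2}\sum_{\ell=1}^L\|u_\ell\|.
\end{equation}
Finally, $|H_\ell(\lambda)|\le1/2$ for $\lambda>1/\tau$, so \eqref{eq:energy} improves to
\[
\|\nabla f_\ell\|^2\le\|\nabla f_{\ell-1}\|^2-\frac3{4\tau}\|u_\ell\|^2.
\]
Summing over $\ell$ gives $\sum_\ell\|u_\ell\|^2\le\frac43\tau\|\nabla f\|^2$, and hence $\sum_\ell\|u_\ell\|\lesssim\sqrt{L\tau}\|\nabla f\|$. Inserting this in \eqref{eq:almostb} completes the proof of Theorem~\ref{thm:main}. \qed

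\begin{remark}\label{rem:density}
Suppose that the points have a continuous density $\varrho>0$. Let $\varrho_S(x)$ be the fraction of $S$ within distance $r$ of $x$, divided by the volume of a ball of radius $r$ in $\R^d$. By Chernoff's inequality and a net argument, $\|\varrho_S-\varrho\|_\infty=o(1)$ with probability $1-\mathcal O(n^{-9})$. Divide each summand in \eqref{eq:QS} by $\varrho_S(x)$. Then \eqref{eq:Q2} still follows from \eqref{eq:fit} and \eqref{eq:geom}. The weight of $x\in S$ in $\cQ_S$ has conditional mean $\int a_x(1-\varrho/\varrho_S)+\mathcal O(\delta)=o(1/n)$, so Bernstein's inequality again gives $w_i\asymp1/n$. Only part (b) uses \eqref{eq:Q3}. Hence parts (a), (c), and (d) remain true for the same operator $\cL$, with constants that also depend on $\varrho$.
\end{remark}

\section{Proof of Theorem \ref{thm:lower}}

We use bumps that the sample does not see, following \cite{bakhvalov}. Finite sums of eigenfunctions are dense in $C^1(\M)$, and embeddings form a $C^1$-open set. So $\iota=(\phi_1,\dots,\phi_\kappa)$ is a smooth, hence bi-Lipschitz, embedding for some $\kappa$.

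Let $s=c_0n^{-1/d}$, and let $\{z_a\}\subset\M$ be a maximal set whose images under $\iota$ are $2s$-separated. It has $\asymp s^{-d}$ elements. Fix a smooth $\beta\ge0$, compactly supported in the open unit ball of $\R^\kappa$, with $\beta(0)>0$. The functions
\[
b_a=s\,\beta\big((\iota-\iota(z_a))/s\big)
\]
have disjoint supports of volume $\mathcal O(s^d)$, and they satisfy $\|b_a\|_{C^1}\lesssim1$ and $\int b_a\gtrsim s^{d+1}$. Call $a$ \emph{free} if the support of $b_a$ contains no sample point. We choose the constant $c_0$ so that each support has volume at most $1/(4n)$. Then each $a$ is free with probability at least $3/4$. For a scalar filter $H$, define
\[
\Sigma(H)=\E\Big[\frac{\mathbf 1_\cE}n\sum_{i=1}^n\sum_{a\text{ free}}|H(\cL)b_a(x_i)|^2\Big].
\]
We claim that
\begin{equation}\label{eq:Sigma}
\Sigma(e^{-\lambda})\gtrsim s^{d+2},\qquad\Sigma(e^{-s^2\lambda})\gtrsim s^2.
\end{equation}
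For the first bound, $p_1\gtrsim1$ gives $e^{-\cL}b_a\gtrsim s^{d+1}$ everywhere, and for each $a$ the event $\cE\cap\{a\text{ free}\}$ has probability at least $1/4$.

For the second, given $x\in\M$, connectedness provides a point $x'$ with $|\iota(x')-\iota(x)|=4s$. By maximality there is an index $a$ with $2s\le|\iota(z_a)-\iota(x)|\le6s$. Let $a(x)$ be the first such index. Then $x$ lies outside the support of $b_{a(x)}$, while $e^{-s^2\cL}b_{a(x)}(x)\gtrsim s$ by \eqref{eq:heatgauss}. Given $x_i$, the index $a(x_i)$ is free with probability at least $3/4$. So $\cE\cap\{a(x_i)\text{ free}\}$ has probability at least $1/4$, which proves \eqref{eq:Sigma}.

\emph{Part (a).} Let $\sigma_1$ be the identity and let $f=c_1\sum_a\xi_ab_a$. Here the $\xi_a$ are independent random signs, and the constant $c_1>0$ ensures $\|f\|_{C^1}\le1$. Given the data, the signs of the free bumps remain independent and uniform. The conditional variance of $H(\cL)f(x_i)$ is thus at least $c_1^2\sum_{a\text{ free}}|H(\cL)b_a(x_i)|^2$. For every estimator, some choice of signs therefore gives $(\rms_\cE\|\mathbf y-\Pn f_1\|_n)^2\ge c_1^2\Sigma(H)$. We apply \eqref{eq:Sigma} to $H(\lambda)=e^{-\lambda}$ and to $H(\lambda)=c_2s^\alpha e^{-s^2\lambda}$. The latter filter is $1$-admissible and $(\alpha,1)$-low-pass when $c_2=c_2(d)>0$ is small.

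\emph{Part (b).} Take $f=\iota$ and $H(\lambda)=e^{-s^2\lambda}$, and consider the linear functionals
\[
\Lambda_i(u)=[H(\Ln)\Pn u]_i-H(\cL)u(x_i).
\]
If $a$ is free, then $\Lambda_i(b_a)=-H(\cL)b_a(x_i)$. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ for $\xi\in\R^\kappa$. The functional $\Psi\mapsto\Lambda_i(\Psi(\iota/s))$ is a finite signed measure on $\R^\kappa$, and its squared norm on $W^{\kappa+1,2}(\R^\kappa)$ is comparable to
\[
\int|\Lambda_i(e^{\mathrm i\xi\cdot\iota/s})|^2\langle\xi\rangle^{-2\kappa-2}d\xi.
\]
The translates $\beta(\cdot-\iota(z_a)/s)$ have disjoint supports, so they are orthogonal in that space, and they have equal norms. Put
\[
u_{\xi,\vartheta}=\frac s{\langle\xi\rangle}\cos(\xi\cdot\iota/s+\vartheta),\qquad\vartheta\in\{0,\pi/2\}.
\]
Bessel's inequality gives
\[
\sum_a\Lambda_i(b_a)^2\lesssim\int\sum_\vartheta\Lambda_i(u_{\xi,\vartheta})^2\,\langle\xi\rangle^{-2\kappa}d\xi.
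\]
We average over $i$ and integrate over $\cE$. The left side is then at least $\Sigma(H)\gtrsim s^2$. Since $\langle\xi\rangle^{-2\kappa}$ is integrable, some deterministic $u=u_{\xi,\vartheta}$ satisfies
\[
\rms_\cE\|H(\Ln)\Pn u-\Pn H(\cL)u\|_n\gtrsim s.
\]
Let $H_1$ be the constant row vector $\xi^\top/\langle\xi\rangle$, and let $\sigma_1(y)=s\langle\xi\rangle^{-1}\cos(\langle\xi\rangle y/s+\vartheta)$, which is $1$-Lipschitz. Then $f_1=u$ and $\bx_1=\Pn u$. Taking $H_2=H$ and $\sigma_2$ equal to the identity gives the required network. \qed

\section{Proofs for the Gaussian Graph}

In this appendix $w_i=1/n$ and $nt^{d/2+3}\asymp1$. Given $x_i$, the sum \eqref{eq:gauss} for $\bz=\Pn u$ has $n-1$ independent terms and one zero term. Hence
\begin{align}
\E\|\Ln&\Pn u-\Pn\cL_tu\|_n^2\notag\\
&\lesssim\frac1{nt^2}\iint G_t(x,y)^2|u(x)-u(y)|^2dx\,dy\notag\\
&\lesssim\frac{\langle u,\cL_tu\rangle}{nt^{d/2+1}}\asymp t^2\langle u,\cL_tu\rangle.\label{eq:variance}
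\end{align}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $\mathbf R=\Ln\Pn-\Pn\cL$. By \eqref{eq:variance} and Lemma~\ref{lem:expand} with $k=1$ and $q=2$,
\begin{equation}\label{eq:R}
\rms\|\mathbf Ru\|_n\lesssim t\|(I+\cL)^2u\|.
\end{equation}
We first show that every filter $H$ of a $C$-admissible network satisfies
\begin{multline}\label{eq:oplip}
\rms\|H(\Ln)\Pn u-\Pn H(\cL)u\|_n\\
\lesssim Ct\log n\,\|(I+\cL)^2u\|.
\end{multline}
The argument is a mean-square version of the sampling method for operator Lipschitz estimates \cite{peller}. By density, we may take $u$ bandlimited.

Fix a real Schwartz function $\varphi$ with integral one and Fourier support in $[-1,1]$. Convolving $H$ with $2^j\varphi(2^j\cdot)$ and taking successive differences gives
\[
H=\sum_{j=0}^{\lceil\log_2n\rceil}H^j+\mathcal O(C/n)
\]
uniformly on $\R$. Here $H^j$ has Fourier support in $[-2^j,2^j]$, $|H^j|\lesssim C2^{-j}$, and $\Lip(H^j)\lesssim C$. The remainder contributes $\mathcal O(C\|u\|/n)$ to \eqref{eq:oplip}.

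Fix $j$, and put $\Gamma_\mu(\lambda)=(H^j(\mu)-H^j(\lambda))/(\mu-\lambda)$. This function of $\lambda$ has exponential type at most $2^j$ and is $\mathcal O(C\min\{1,2^{-j}|\mu-\lambda|^{-1}\})$. Let $y_m=\pi m2^{-j}$ and $\zeta_m(\lambda)=\sin(2^j\lambda-\pi m)/(2^j\lambda-\pi m)$ for $m\in\mathbb Z$. The sampling theorem gives $\Gamma_\mu=\sum_m\Gamma_\mu(y_m)\zeta_m$, and we have
\[
\sum_m|\Gamma_\mu(y_m)|^2\lesssim C^2,\qquad\sum_m\zeta_m^2=1.
\]
If $\Ln\bv=\mu\bv$, then expanding $u$ in eigenfunctions shows that
\begin{multline*}
\langle H^j(\Ln)\Pn u-\Pn H^j(\cL)u,\bv\rangle_n\\
=\sum_m\Gamma_\mu(y_m)\langle\mathbf R\zeta_m(\cL)u,\bv\rangle_n,
\end{multline*}
where inner products are taken channel by channel. We apply Cauchy-Schwarz in $m$ and sum over an orthonormal eigenbasis to get
\[
\|H^j(\Ln)\Pn u-\Pn H^j(\cL)u\|_n^2\lesssim C^2\sum_m\|\mathbf R\zeta_m(\cL)u\|_n^2.
\]
By \eqref{eq:R}, the right side has expectation $\lesssim C^2t^2\|(I+\cL)^2u\|^2$. Summing the square roots over $j$ proves \eqref{eq:oplip}.

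Now take $\tau=(CLt\log n)^{1/2}\in[\sqrt t,1]$ in \eqref{eq:master}. Since $\|(I+\cL)^2Tg\|\lesssim\tau^{-3/2}(\|\nabla g\|+\|g\|)$, \eqref{eq:oplip} and \eqref{eq:energy} give
\[
\sum_\ell\rms X_\ell\lesssim\sqrt\tau\,(\|\nabla f\|+R).
\]
Next, $0\le V_g\le T|g|^2$ implies $\|V_g\|\lesssim\tau^{-d/4}\|g\|^2$. Thus $\E Y_\ell\lesssim n^{-1/2}t^{-d/8}R^2\lesssim tR^2$, and $(\sum_\ell\E Y_\ell)^{1/2}\lesssim\tau R$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:torus}]
For $j\ge1$, let $e_j=\cos4\pi j\theta$, an eigenfunction of $\cL$ with eigenvalue $\mu_j=16\pi^2j^2$. Let $o$ be the origin of the torus. By symmetry, $\cL_te_j=m_je_j$, where
\[
m_j=\frac1t\int G_t(o,y)(1-e_j(y))\,dy.
\]
Since $0\le1-e_j(y)\lesssim j^2|y-o|^2$, we have $0\le m_j\lesssim j^2$. The same inequality and \eqref{eq:heatgauss} give $m_j=(1-e^{-t\mu_j})/t+\mathcal O(t\mu_j)$, that is,
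\begin{equation}\label{eq:shift}
\mu_j-m_j=\tfrac12t\mu_j^2\big(1+\mathcal O(t\mu_j+\mu_j^{-1})\big).
\end{equation}
Let $H$ be $C$-Lipschitz with $|H|\le1$, and let $v$ be a unit vector. Arguing as in \eqref{eq:onemode} and using \eqref{eq:variance}, we obtain
\begin{multline}\label{eq:torusmode}
\rms\|H(\Ln)\Pn(e_jv)-\Pn(e_jH(m_j)v)\|_n\\
\lesssim\min\{1,Cjt\}.
\end{multline}

\emph{Part (a).} The first layer gives $\bx_1=\Pn f_1$ and
\[
f_1=\frac2\pi+\sum_{j\ge1}c_je_j,\qquad c_j=\frac4\pi\cdot\frac{(-1)^{j+1}}{4j^2-1}.
\]
As $H_2(0)=H_2(\mu_j)=1$, we have $f_2=f_1$. Put $g=\frac2\pi+\sum_jc_jH_2(m_j)e_j$. Because $\sum_j|c_j|=2/\pi$, we have $0\le g\le4/\pi$, so $\sigma_2(g)=g$. Then \eqref{eq:torusmode} gives
\[
\rms\|\bx_2-\Pn g\|_n\lesssim\sum_j\frac{\min\{1,jt\}}{j^2}\lesssim t\log\frac1t.
\]
There are $\asymp t^{-1/4}$ indices with $\frac12t\mu_j^2\in[1,2]$. For each of them $|c_j|\asymp t^{1/2}$, and $1-H_2(m_j)\gtrsim1$ by \eqref{eq:shift}. Hence $\|g-f_2\|^2\gtrsim t^{3/4}$. The function $g-f_2$ is uniformly bounded and $nt^{3/4}\to\infty$. By Chebyshev's inequality, $\|\Pn(g-f_2)\|_n\gtrsim t^{3/8}$ with probability tending to one. Since $t\log(1/t)=o(t^{3/8})$, this proves (a).

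\emph{Part (b).} Use two channels, let every $\sigma_\ell$ be the identity, and let $H_\ell(\lambda)$ be the rotation of $\R^2$ by the angle $\lambda$. The whole network is then the $L$-Lipschitz filter that rotates by $L\lambda$. Choose $j\asymp(Lt)^{-1/4}$ with $\frac12Lt\mu_j^2\in[1,2]$, and let $f=(e_j/j,0)$. When $Lt$ is small, \eqref{eq:shift} shows that the angles $L\mu_j$ and $Lm_j$ differ by an amount in $[\frac12,3]$. By \eqref{eq:torusmode}, $\rms\Err\ge c_0/j-\mathcal O(Lt)$ for a constant $c_0>0$, and this is $\gtrsim(Lt)^{1/4}$.
\end{proof}

\end{document}
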